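# CONVERGENCE OF PAIRWISE ORTHOGONAL ROTATION FOR ALMOST ALL QUARTIC CRITERIA

Claude

*Autonomous unpublished manuscript*

The standard algorithm for varimax rotation and for simultaneous diagonalization rotates one pair of columns at a time, optimally and in a fixed cyclic order. It is monotone, but its convergence has remained an open question. We answer the question for almost all data in three settings: simultaneous diagonalization of two or more symmetric matrices, general quartic criteria, and orthomax rotation of $k$ factors with at least $k^2$ variables ($2k^2$ under Kaiser normalization). For almost all data in each setting, the unmodified algorithm with the usual order of pairs converges linearly to a stationary point from every starting value. From almost every starting value its limit is a strict local maximum. The restriction to almost all data cannot be dropped: we construct a four-factor varimax problem for which no limit point of the iterates is stationary.

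Key words: factor analysis, varimax, orthomax, simultaneous diagonalization, cyclic Jacobi method, coordinate ascent, global convergence.

## 1. Introduction

Let $h$ be a quartic form on $\mathbb R^k$ with $k\ge3$. Many rotation problems ask for an orthogonal matrix $T$, with columns $t_1,\dots,t_k$, that maximizes

$$f(T)=\sum_{r=1}^k h(t_r).\tag{1}$$

We consider three cases, each with its own space $\mathcal D$ of data.

**I. Simultaneous diagonalization.** The data are $m\ge2$ real symmetric matrices $E_l$, and $h(t)=\sum_l(t'E_lt)^2$.

**II. General quartic criteria.** The data are the coefficients of $h$.

**III. Orthomax rotation.** The data are a $p$ by $k$ loading matrix $A$ of rank $k$ with rows $a_l'$, and

$$h(t)=\sum_l(a_l't)^4-\frac{\gamma}{p}(t'A'At)^2$$

for a fixed $\gamma$. Quartimax has $\gamma=0$ and varimax has $\gamma=1$. Either the rows are unrestricted and $p\ge k^2$, or they have unit length (Kaiser normalization) and $p\ge2k^2$.

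The classical method is the pairwise (PW) algorithm. Choose an orthogonal $T$.

(a) Take the next pair $(r,s)$ from the repeating list $(1,2),(1,3),\dots,(1,k),(2,3),\dots,(k-1,k)$.

(b) Rotate $t_r$ and $t_s$ in their plane through an angle in $[-\pi/4,\pi/4]$ that maximizes $f$.

(c) Return to (a).

This is the algorithm of Neuhaus and Wrigley (1954) for quartimax and of Kaiser (1958) for varimax. De Leeuw and Pruzansky (1978) used it for simultaneous diagonalization, and ten Berge (1984) connected the two applications. It is also a basic tool in source separation (Cardoso & Souloumiac, 1993, 1996) and in orbital localization (Edmiston & Ruedenberg, 1963).

Jennrich (2001) stressed that monotonicity alone does not force an algorithm to reach a stationary point. He proved that all limit points of his singular value algorithm are stationary when its parameter is sufficiently large. His benchmark was the PW algorithm, which reached a stationary point in every one of his trials. To our knowledge no theorem explains this.

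Convergence is known for a single matrix (Forsythe & Henrici, 1960), and locally for two commuting matrices (Bunse-Gerstner, Byers, & Mehrmann, 1993). The general results change the algorithm, either by using the gradient to select pairs or by adding a proximal term (Ishteva, Absil, & Van Dooren, 2013; Li, Usevich, & Comon, 2018). Usevich, Li, and Comon (2020) note that the purely cyclic method still lacks a convergence proof. The usual theorem on coordinate ascent requires each one-dimensional maximizer to be unique (Luenberger, 1984), and without uniqueness coordinate ascent can cycle (Powell, 1973). For the criteria (1), as we will see, there is always a plane in which every angle is optimal.

We will show that in cases I–III, for almost all data, the PW algorithm converges linearly to a stationary point from every start (Theorem 1), and to a strict local maximum from almost every start (Theorem 2). Jennrich's 100 by 10 Gaussian loading matrices are covered with probability one. We will also give a loading matrix on which the algorithm fails (Theorem 3).

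The idea is to count equations. A cycle of steps that makes no progress imposes exactly as many equations as there are unknowns. If it contains a step at which every angle is optimal, a suitable further step imposes one equation too many.

## 2. Derivation of the Pairwise Step

Let $N=k(k-1)/2$. A *sweep* is a sequence of $N$ steps that visits each pair once.

Rotating orthonormal vectors $x,y$ through $\theta$ gives $x_\theta+iy_\theta=e^{-i\theta}(x+iy)$. Expand $h(x_\theta)$ and $h(y_\theta)$ in this complex vector and its conjugate. The terms in $e^{\pm2i\theta}$ cancel in the sum, leaving

$$h(x_\theta)+h(y_\theta)=\text{const}+\tfrac14\operatorname{Re}(e^{-4i\theta}z),\qquad z=h(x+iy).\tag{2}$$

Write $z_{rs}=h(t_r+it_s)$. Step (b) takes $4\theta=\arg z_{rs}$, replaces $z_{rs}$ by $|z_{rs}|$, and increases $f$ by

$$\tfrac14(|z_{rs}|-\operatorname{Re}z_{rs})=\tfrac14|z_{rs}|(1-\cos4\theta).\tag{3}$$

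Ties may be broken in any way. Inequalities such as $z\ge0$ will always mean that $z$ is real.

The derivatives of $f$ along the $N$ plane rotations form the vector $g(T)=(\operatorname{Im}z_{rs})_{r<s}$. Thus $T$ is stationary exactly when $g(T)=0$. A stationary point is *nondegenerate* if the Hessian of $f$ on the orthogonal group is nonsingular there. Adding to $h$ a quartic divisible by $t't$ changes no $z_{rs}$, and hence no step.

Call a step *flat* if its $z$ is zero. Flat planes exist for every $h$. Indeed, since $k\ge3$, the equations $h(\zeta)=\zeta'\zeta=0$ have a nonzero complex solution, whose real and imaginary parts are orthogonal and of equal length. Near such a plane the algorithm can turn through a large angle while gaining almost nothing. This is the obstacle to a convergence proof.

In case I, let $D_r$ and $O_{rs}$ be the vectors in $\mathbb R^m$ with components $t_r'E_lt_r$ and $t_r'E_lt_s$. For a step on $(r,s)$ put $d=(D_r-D_s)/2$ and $o=O_{rs}$. Then

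$$z_{rs}=4(d\cdot d-o\cdot o)+8i\,d\cdot o.\tag{4}$$

When $m=2$, the step is flat exactly when $o=\pm Jd$, where $J$ is a quarter turn. If $t_s$ is turned toward a third column $t_u$, the derivative of $\operatorname{Im}z_{rs}$ is

$$4\{O_{ru}\cdot(D_r-D_s)-2\,O_{rs}\cdot O_{su}\}.\tag{5}$$

Theorem 1 allows other orders than that in (a). Call the order of a sweep a *sorting order* if the labels $1,\dots,k$ can be placed in a line so that, when each pair is exchanged as it is visited, every visited pair is adjacent. The order in (a) is one: it carries label 1 to the far end, then label 2, and so on. The order $(1,2),(1,3),(2,3),(1,4),\dots$ is another.

A sweep reverses the line, so the exchanges can continue when the sweep is repeated. Consequently any $N$ consecutive steps of a repeated sorting order again form a sorting order.

## 3. Coordinates for a Sweep

In this section the angles are free variables, not chosen by the algorithm. A *pattern* is a sweep starting at $T=I$, together with a set $S$ of its steps. The angles $\theta_e$ with $e\in S$ range over $(-\pi/2,\pi/2)$, and the other angles are zero.

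Let $x_e,y_e$ be the two columns about to be rotated at step $e$, and let $z_e=h(x_e+iy_e)$. The *pivots* of a symmetric matrix $E$ are the $N$ numbers $x_e'Ey_e$.

Call a pattern *observable* if the diagonal of $E$ and its pivots determine $E$. We require this also for complex $E$ and complex angles with $|\operatorname{Re}\theta_e|<\pi/2$. These $k+N$ numbers are then linear coordinates for $E$. Note that the diagonal of $T'ET$ at any step depends only on the initial diagonal, the earlier pivots, and the earlier angles.

The next fact is closely related to those underlying the convergence of Jacobi's method for one matrix (Forsythe & Henrici, 1960; Henrici & Zimmermann, 1968). Our proof is the elementary argument behind the Bruhat decomposition.

**Lemma 1.** A pattern in a sorting order is observable.

*Proof.* Number the labels by their initial positions in the line. At any stage let $F_j$ be the span of the columns in the first $j$ positions. We maintain a basis $b_1,\dots,b_k$ with two properties:

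- the initial $F_j$ is spanned by $b_1,\dots,b_j$;
- the current $F_j$ is spanned by the $b_r$ whose labels are in the first $j$ positions.

Suppose the next step exchanges $r$ and $s$ in positions $j$ and $j+1$. They have not been exchanged before, so $r<s$. Only $F_j$ can change, and it does change because $\cos\theta\ne0$. Its new value is therefore $F_{j-1}+\operatorname{span}(b_s+cb_r)$ for some $c$. Replacing $b_s$ by $b_s+cb_r$ restores both properties.

Now let $E$ have zero diagonal and zero pivots. The diagonal of $T'ET$ then remains zero. With the columns of $T$ arranged as in the line, write $E=U+U'$, where $T'UT$ is initially strictly upper triangular. Each step acts on two adjacent positions whose diagonal block is zero, so $T'UT$ remains strictly upper triangular.

Hence $UF_j\subset F_{j-1}$ both at the beginning and at the end. Since the line ends reversed, $Ub_r$ lies in both $\operatorname{span}(b_1,\dots,b_{r-1})$ and $\operatorname{span}(b_{r+1},\dots,b_k)$. Thus $U=0$ and $E=0$. □

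Our basic tool is a lemma for counting dimensions. Given a pattern, impose $z_e\ge0$ on some steps and $z_e=0$ on some others. Let $\nu$ count one for each constraint of the first kind and two for each of the second.

Let $P$ be a real polynomial in the sines and cosines of the angles and in at most $2N-\nu$ linear functionals of $h$. Each functional must vanish on quartics divisible by $t't$, and its coefficients may be polynomials in the same sines and cosines. The real and imaginary parts of the $z$'s, and their derivatives along rotations, are such functionals.

A *test point* consists of two real symmetric matrices and values of the angles such that:

- $d_e\ne0$ and $d_e\cdot o_e=0$ at every constrained step;
- $o_e=\pm Jd_e$ at every step of the second kind;
- $P\ne0$.

**Lemma 2.** Suppose the pattern is observable and there is a test point for every choice of the signs. Then in each of cases I–III, the set of data and angles that satisfy the constraints and $P=0$ has dimension less than

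$$\dim\mathcal D+|S|-\nu.$$

The proof is in the Appendix. All sets whose dimension we take are semialgebraic, and we use the standard rules for dimensions of images and fibers (Bochnak, Coste, & Roy, 1998).

An orthogonal $T$ acts on the data by $E_l\mapsto T'E_lT$, by $h\mapsto h(T\,\cdot)$, or by $A\mapsto AT$. If $\mathcal B\subset\mathcal D$ has codimension greater than $c$, the pairs of data and $T$ with rotated data in $\mathcal B$ form a set of dimension less than $\dim\mathcal D+N-c$. Therefore, for almost all data,

$$\dim\{T:\text{the data rotated by }T\text{ lie in }\mathcal B\}<N-c.\tag{6}$$

When $c=N$, this set is empty.

## 4. Convergence from Every Starting Value

**Theorem 1.** Let the PW algorithm repeat a fixed sorting order. For almost all data in each of cases I–III, the iterates $T_n$ converge from every starting value to a nondegenerate stationary point $T^*$ at which every $z_{rs}>0$. Moreover $\|T_n-T^*\|\le C\rho^n$, where $C$ and $\rho<1$ may depend on the data and the run.

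*Proof.* We first exclude a configuration. Consider any $N+1$ consecutive steps of the order. The first and last visit the same pair, say $\{r,s\}$. Let $S\subset\{2,\dots,N\}$ contain a step $e^*$ that visits a pair $\{s,u\}$. We claim that for almost all data there are no initial $T$ and angles in $(-\pi/2,\pi/2)$ with

$$z_e=0\ \ (e\in S),\qquad \theta_e=0,\ z_e\ge0\ \ (e\notin S,\ e\le N),\qquad \operatorname{Im}z_{N+1}=0.\tag{7}$$

Apply Lemma 2 to the first $N$ steps, with $\nu=N+|S|\le2N-1$ and $P=\operatorname{Im}z_{N+1}$.

To construct a test point, take distinct initial diagonal vectors in $\mathbb R^2$ with

$$D_s=(0,0),\qquad D_r=(1,0),\qquad D_u=(0,1).$$

Give step $e^*$ a small angle $\theta$ and all other steps angle zero. Choose the pivots successively as $o_e=\pm Jd_e$, using the prescribed signs on $S$. By Lemma 1 this defines two symmetric matrices that depend smoothly on $\theta$. All the $d_e$ are nonzero for small $\theta$.

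The initial diagonal and the first pivot $O_{rs}$ do not depend on $\theta$. Hence the derivative of $P$ at $\theta=0$ is, up to sign, given by (5). There $O_{ru}=\pm(1,1)/2$, while $O_{rs}$ and $O_{su}$ are orthogonal. The derivative is $\pm2$, so every small nonzero $\theta$ gives a test point.

By Lemma 2, the data that admit (7) with $T=I$ have codimension greater than $N$. The claim follows from (6). There are finitely many choices of the steps and of $S$, so we may exclude them all.

We next arrange nondegeneracy. Where all $z_{rs}>0$, the derivative of $g$ with respect to the data is onto in case I, by (4). Section 8.2 shows that it is always onto in case II, and that in case III it is onto outside a set of codimension greater than $N$. By (6), almost all data have no rotation in that set. Sard's theorem now shows that, for almost all data, every $T$ with all $z_{rs}>0$ is nondegenerate.

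Fix data with both properties and any starting value. Let $z^{(n)}$ be the value of $z$ at the $n$th step. Since $f$ is bounded, the gains (3) tend to zero.

Suppose $z^{(n)}\to0$ along a subsequence. We may assume these steps all visit one pair $\{s,u\}$. Choose a third label $r$, and enclose each of these steps between consecutive visits to $\{r,s\}$. Pass to a further subsequence along which the matrices and angles of the $N+1$ steps converge.

In the limit, (3) gives $z_e\ge0$ at every step, and $\theta_e=0$ unless $z_e=0$. Starting from the matrix just after the first step, we may regard its angle as zero. This gives (7), with $S$ the set of flat steps among $2,\dots,N$, which is a contradiction.

Thus $|z^{(n)}|$ is eventually bounded away from zero. By (3), each gain is then at least a constant multiple of the squared angle. Also, each component of $g$ vanishes immediately after its pair is visited, and $g$ is Lipschitz. If $\delta_n^2$ is the sum of the squared angles in the $N$ steps following $T_n$, then for large $n$

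$$f(T_{n+N})-f(T_n)\ge c\,\delta_n^2\ge c'\|g(T_n)\|^2,\tag{8}$$

with $c,c'>0$.

In particular the angles tend to zero. The set of limit points is therefore connected, and at each limit point all $z_{rs}>0$. Such points are nondegenerate and hence isolated, so $T_n$ converges to one of them, $T^*$.

Near $T^*$ we have $f(T^*)-f(T)\le C\|g(T)\|^2$. By (8), the difference $f(T^*)-f(T_n)$ decreases geometrically. So do $\delta_n$ and $\|T_n-T^*\|$. □

## 5. Convergence to a Local Maximum

The usual proof that an iteration avoids saddle points requires its update to be a local diffeomorphism (Lee et al., 2019). A PW step is not one, since it maps into a hypersurface. We will find smaller manifolds between which the algorithm is nonsingular almost everywhere.

**Theorem 2.** Let the pairs be visited in the order in (a). For almost all data in each of cases I–III, the limit of the PW algorithm is a strict local maximum of $f$ for almost every starting value.

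*Proof.* We use the rearrangement into parallel steps known from Luk and Park (1989). Give the step $(r,s)$ of sweep $n=0,1,\dots$ the *level* $nk+r+s$. Steps that share a column occur in order of level, and steps on disjoint pairs commute. Proceeding level by level therefore gives each column the same sequence of values as before.

Let $M_j$ be the set of pairs at level $j$, with $M_2$ empty. The pairs in $M_j$ are disjoint. For $j\ge k$, they are all the pairs with $r+s\equiv j\pmod k$.

The pairs of $M_j$ and $M_{j+1}$ are the alternating edges of a single path. For $j<k$ the path is $j,1,j-1,2,\dots$, and for $j\ge k$ it passes through all the labels. We have $|M_{j+1}|\ge|M_j|$, except when $k$ is even and $j>k$ is odd. In that case three consecutive sizes are $k/2$, $k/2-1$, $k/2$.

Let $Y_j$ be the set of $T$ with $z_e>0$ for all $e\in M_j$. By (2) it is a manifold of dimension $N-|M_j|$. Where the relevant $z$'s are nonzero, the map $\pi_j$ that performs level $j$ consists of smooth branches. Each branch is a submersion into $Y_j$ whose fibers are generated by the rotations in $M_j$.

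*Preimages of null sets.* Write $M,M',M''$ for $M_j,M_{j+1},M_{j+2}$. Let $R(\beta)$ and $Q(\alpha)$ be products of rotations on the pairs of $M'$ and $M''$. For $T\in Y_j$ put $T^1=\pi_{j+1}(T)=TR(\beta)$.

Let $H$ be the matrix of derivatives at $T$ of $\operatorname{Im}z_e$, $e\in M$, along the rotations in $M'$. Only pairs sharing a label contribute, so $H$ is bidiagonal. If $|M'|\ge|M|$ and its bidiagonal entries are nonzero, it has full row rank. Then $Y_j$ is transversal to the fibers of $\pi_{j+1}$, and $\pi_{j+1}:Y_j\to Y_{j+1}$ is a submersion at $T$.

In the exceptional case we take two levels together. Let $\Delta$ be the Jacobian determinant, at $(0,\beta)$, of

$$(\alpha,\tilde\beta)\longmapsto\Big(\{\operatorname{Im}z_e(T^1Q(\alpha))\}_{e\in M'},\ \{\operatorname{Im}z_e(T^1Q(\alpha)R(-\tilde\beta))\}_{e\in M}\Big).$$

A tangent vector to $Y_j$ annihilated by $\pi_{j+2}\pi_{j+1}$ moves $T^1$ along $Q(\alpha)$ while preserving both groups of equations. Hence $\pi_{j+2}\pi_{j+1}:Y_j\to Y_{j+2}$ is a local diffeomorphism wherever $\Delta\ne0$ and the $z$'s used are nonzero.

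We show that these conditions hold almost everywhere on $Y_j$. Take $T^1$ as the initial frame of a pattern that first rotates the pairs of $M'$ through $-\beta$ and then visits all other pairs with angle zero. It is observable: if the diagonal and all pivots of $E$ vanish, so does every entry of $E$ in the rotated frame.

Impose $z_e\ge0$ on $M\cup M'$. Take for $P$, in turn:

- $\operatorname{Re}z_e(T^1)$, for $e\in M'\cup M''$;
- each bidiagonal entry of $H$;
- in the exceptional case, $\Delta$.

The constraints and $\Delta$ together involve at most $5k-5$ functionals, and at most 11 when $k=4$. The other choices involve at most $k$. These numbers do not exceed $2N$.

For test points take $\beta=0$, and choose $D_1,\dots,D_k\in\mathbb R^2$ so that the differences belonging to distinct pairs are not parallel. For the first kind of $P$, set all $O_{rs}=0$. For the second, use (5) with only $O_{ru}$ nonzero. This is allowed because the path $M\cup M'$ contains no triangle.

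For $\Delta$, set $O_{rs}=0$ on $M'$ and $O_{rs}=J(D_r-D_s)$ on $M$, and leave the other entries variable. The Jacobian matrix is

$$\begin{pmatrix}H_1&0\\H_2&-H\end{pmatrix},$$

where $H_1$ is also bidiagonal. Read labels modulo $k$. By (5), the bidiagonal entries of $H$ and $H_1$ have the form $\pm4\,O_{r,r+1}\cdot(D_r-D_s)$ with $s\ne r+1$. The pair $\{r,r+1\}$ has odd sum and so is not in $M'$. We can therefore make all these entries nonzero. The cofactor of any entry of $H_2$ is then nonzero, since up to sign it is a product of maximal minors of $H$ and $H_1$.

Choose a label $r$ not covered by $M'$. The variable $O_{r,r+2}$ occurs in one entry of $H_2$, multiplied by a difference of the $D$'s. It occurs nowhere else, except that for $k=4$ it occurs in a second entry with a nonparallel difference. We can thus vary a single entry of $H_2$ and obtain $\Delta\ne0$.

Lemma 2 shows that the bad data, expressed in the frame $T$, have codimension greater than $|M|$. By (6), for almost all data the bad $T$ form a null subset of $Y_j$. Only finitely many different levels occur. Under a submersion, null sets have null preimages. It follows that for each $n\ge0$, the starting values carried at level $k+1+nk$ into a given null subset of $Y=Y_{k+1}$ form a null set.

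*Behavior near a saddle.* Let $T^*$ be a nondegenerate point with all $z_{rs}>0$ that is not a local maximum. Near $T^*$, the next $k$ levels define a smooth map $\Psi:Y\to Y$ that fixes $T^*$. Use a chart on $Y$ centered at $T^*$. Let $B$ be the derivative of $\Psi$, and let $q$ be the Hessian form of $f$ on $Y$.

There is a curve through $T^*$ along which $f$ increases quadratically. Its image under $\pi_{k+1}$ has the same property, so $q(v_0)>0$ for some $v_0$.

The estimate (8) applies to $\Psi$ near $T^*$. With nondegeneracy it gives $q(Bv)\ge q(v)+2c\|v\|^2$ for some $c>0$. Hence, in a small closed ball,

$$q(\Psi x-\Psi y)\ge q(x-y)+c\|x-y\|^2.$$

If $q(x-y)>0$, this quantity grows geometrically, so the orbits of $x$ and $y$ cannot both remain in the ball. The set $W$ of points whose orbits remain there thus meets each line parallel to $v_0$ at most once. By Fubini's theorem $W$ is null.

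A run converging to $T^*$ eventually lies in $W$ at the levels $k+1+nk$. Its starting value therefore belongs to a null set. The possible points $T^*$ are isolated and hence countable, and Theorem 1 finishes the proof. □

## 6. A Varimax Problem on Which the Algorithm Fails

The following example is in the spirit of Powell (1973).

**Theorem 3.** There is a loading matrix with four columns and rows of unit length such that, for every $\gamma$, the PW orthomax algorithm started at $T=I$ with the order in (a) does not converge and has no stationary limit point.

*Proof.* By section 8.3 it suffices to find a quartic form and a starting value with this behavior. Identify $\mathbb R^4$ with $\mathbb C^2$ and let

$$h(a,b)=\operatorname{Re}\big(a^3b-4ab^3-5|a|^2\bar ab\big)-|a|^2|b|^2.$$

This form is unchanged when $(a,b)$ is multiplied by $i$. Consider the frames

$$t_1=\frac{e^{i\theta}(1,u)}{\sqrt{1+|u|^2}},\qquad t_2=\frac{e^{i\phi}(-\bar u,1)}{\sqrt{1+|u|^2}},\qquad t_3=it_1,\qquad t_4=it_2.$$

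By the invariance, $z_{12}=z_{34}$ and $z_{14}=z_{23}$. The consecutive steps $(3,4),(1,2)$ thus use equal angles, and together they preserve this family of frames. The same holds for $(1,4),(2,3)$. Call these the *double steps* of the first and second kind.

Direct substitution gives

$$(1+|u|^2)^2\{h(t_1)+h(t_2)\}=\operatorname{Re}\big\{e^{4i\theta}(u-4u^3)+e^{4i\phi}(4\bar u-\bar u^3)-5(1-|u|^2)u\big\}-2|u|^2.\tag{9}$$

A double step of the first kind is followed by $(1,3)$, which changes only $\theta$ and sets $4\theta=-\arg u+O(|u|^2)$. One of the second kind is followed by $(2,4)$, which changes only $\phi$ and sets $4\phi=\arg u+O(|u|^2)$. These equations hold modulo $2\pi$.

A double step through an angle $x=O(|u|)$ adds to $u$ the amount $xe^{i(\phi-\theta)}$ for the first kind, or $ixe^{i(\phi-\theta)}$ for the second. All other changes in $u,\theta,\phi$ are $O(|u|^2)$.

Put $\xi=\sin2\theta$, $\eta=4\sin2\phi$, and $\Theta=e^{i(\phi-\theta)}(e^{4i\theta}+4e^{-4i\phi}-5)$. Then

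$$\operatorname{Re}\Theta=-2(\xi+\eta)\sin(\theta+\phi),\qquad \operatorname{Im}\Theta=2(\xi-\eta)\cos(\theta+\phi).$$

At $u=0$ we have

$$z_{12}=1+i\operatorname{Re}\Theta,\qquad z_{14}=1-i\operatorname{Im}\Theta.\tag{10}$$

The real parts come from the last term of $h$, and the imaginary parts are the slopes read from (9).

Let $\mu=\xi+\eta$ before a double step of the first kind, and $\mu=\xi-\eta$ before one of the second. Let $\theta_0=15^\circ$ and $\phi_0=\frac12\arcsin\frac18\approx3.59^\circ$. We will find a run that stays near the following cycle, on which $\mu=0$.

| Kind | $(\theta,\phi)$ | $\arg u$ before | $\arg u$ after |
|---|---|---|---|
| first | $(\theta_0,-\phi_0)$ | $-4\phi_0$ | $4\theta_0$ |
| second | $(-\theta_0,-\phi_0)$ | $4\theta_0$ | $4\phi_0$ |
| first | $(-\theta_0,\phi_0)$ | $4\phi_0$ | $-4\theta_0$ |
| second | $(\theta_0,\phi_0)$ | $-4\theta_0$ | $-4\phi_0$ |

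In each row, the line along which $u$ moves crosses the required ray transversally. At the crossing, $|u|$ has been multiplied by

$$\frac{\sin(\theta_0-3\phi_0)}{\sin(5\theta_0+\phi_0)}\approx.08\qquad\text{or}\qquad\frac{\cos(3\theta_0+\phi_0)}{\cos(5\phi_0-\theta_0)}\approx.66,$$

according to the kind. Let $y_0$ be the value of $x/|u|$ at the crossing.

Choose, in this order, a small $\delta$, an $\varepsilon$ much smaller than $\delta$, a large $C$, and a sufficiently small initial $|u|$. Call a state *ready* if $u\neq0$, its three angles are within $\varepsilon$ of the current row, and $|\mu|\le C|u|$. Call a compact arc of ready states *full* if $\mu/|u|$ equals $C$ at one end and $-C$ at the other.

On a full arc, (10) gives $x=\kappa\mu+O(|u|)$, where $\kappa$ has fixed sign and is bounded away from zero. For small $|u|$, the error constant does not depend on $C$. There is therefore a subarc on which $x/|u|$ stays in $[y_0-\delta,y_0+\delta]$ and runs from one end of this interval to the other.

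Apply the double step and the following single step to this subarc. Then $|u|$ is multiplied by at most $.7$. The single step turns through about $30^\circ$ or $7^\circ$, so it selects the branch shown in the table. By transversality, the new $\mu$ has opposite signs at the two ends and is of order $\delta$ there. A further subarc is thus mapped onto an arc with $|\mu|\le C|u|$ and end values $\pm C|u|$.

On that arc $|\xi|$ and $|\eta|$ have changed by only $O(|u|)$. These changes are summable, with total of the order of the initial $|u|$. The angles consequently remain within $\varepsilon$ of the table, and the new arc is full.

An initial full arc is obtained by fixing $\phi=-\phi_0$ and a small $u$ with argument $-4\phi_0$, and varying $\theta$ near $\theta_0$. The nested subarcs have a common point. Apply step $(3,4)$ to it and use the result as the starting value.

Along this run $u\to0$, while $(\theta,\phi)$ passes repeatedly near the four entries of the table. So the run does not converge. At those entries $\Theta\ne0$, and by (10) no limit point is stationary. □

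## 7. Discussion

In cases I–III, if the data have a density, the PW algorithm needs no safeguard. With probability one it converges linearly from every start, including a start computed from the data. From an independent uniformly random start it reaches a strict local maximum with probability one. Theorem 3 shows that no such result holds for all data.

The theorems also cover the real JADE criterion of Cardoso and Souloumiac (1993), which is $h(t)=\|K(t,t,\cdot,\cdot)\|^2$ for a symmetric cumulant tensor $K$ of order four. At the tensor representing $(t't)^2$, the derivative of $K\mapsto h$ is $4/3$ times the identity modulo quartics divisible by $t't$. The map into this quotient is therefore a submersion almost everywhere, and case II applies for almost every $K$.

We have not shown that the limit is a global maximum, and our rate constants are not uniform in the data. We do not know whether the lower bounds on $p$ in case III can be removed, or whether Theorem 1 holds for every cyclic order. Specially structured data, such as exactly commuting matrices, form null sets and require separate treatment.

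## 8. Appendix

### 8.1. Proof of Lemma 2 in Case I

By observability, we may use the initial diagonal vectors and the pivots $o_e$ as coordinates for the data. When $m=2$, fix one of the finitely many choices of signs.

We build a complex manifold one step at a time. Begin with arbitrary diagonal vectors in $\mathbb C^m$ and free angles in the strip $|\operatorname{Re}\theta_e|<\pi/2$. At step $e$, the vector $d_e$ is a holomorphic function of the choices already made. If the step is constrained, discard the points where $d_e\cdot d_e=0$, the product being bilinear. Then let $o_e$ range over

- $\mathbb C^m$, if there is no constraint;
- the hyperplane $d_e\cdot o=0$, for a constraint of the first kind;
- the quadric $d_e\cdot o=0$, $o\cdot o=d_e\cdot d_e$, for a constraint of the second kind.

For $m\ge3$ the quadric is smooth and connected. For $m=2$ we keep only the point $\pm Jd_e$ with the chosen sign.

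The test point, padded with zero matrices, shows that each discarded set is a proper analytic subset. Removing such a set leaves a connected complex manifold connected. Each extension is a submersion with connected fibers. The final manifold is therefore connected, and its dimension is $m(k+N)+|S|-\nu$.

Its real points form a real manifold of the same dimension. A holomorphic function that vanishes on an open set of these points vanishes identically. Since $P$ is nonzero at the test point, its real zeros have smaller dimension.

It remains to count the real solutions that were discarded. At the first constrained step with $d_e=0$, the same argument shows that the earlier choices lie in a set of less than full dimension. Whenever $d_e=0$, either constraint forces $o_e=0$, by (4). Thus no step adds more dimensions than it did above, and these solutions also have smaller dimension. □

### 8.2. Proof of Lemma 2 in Cases II and III

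First, for any real angles in an observable pattern, the map $h\mapsto(z_1,\dots,z_N)$ from real quartic forms to $\mathbb C^N$ is onto. Given $e$, choose $E$ with zero diagonal and with all pivots zero except the $e$th, which is $1/2$. The form $t'Et$ vanishes at $x_j+iy_j$ for $j<e$ and equals $i$ for $j=e$. A second real quadratic form can take any complex value at $x_e+iy_e$. The product of the two has $z_1=\dots=z_{e-1}=0$ and arbitrary $z_e$, which proves the assertion. In particular the $\nu$ constraint equations are linearly independent.

Next, take $n\le2N$ independent linear functionals of $h$ that vanish on quartics divisible by $t't$. We claim that the resulting map $L:\mathcal D\to\mathbb R^n$ is a submersion outside a set of codimension greater than $n$. In case II it is linear and onto.

In case III, at a critical point some unit combination $\ell$ of the functionals has zero derivative with respect to $A$. Let $X(a)$ be the value of $\ell$ on the form $(a't)^4$. Fourth powers span the quartic forms, so $X\ne0$. The Laplacian of $(a't)^4$ in $a$ is divisible by $t't$, so $X$ is harmonic. The gradient of $\ell(h)$ with respect to row $a_l$ is

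$$\nabla X(a_l)-Va_l,\qquad V=\frac{4\gamma}{p}\,\ell\big((t'A'At)\,tt'\big),$$

where $\ell$ is applied to each entry. The matrix $V$ is symmetric with trace zero. Hence $Z(a)=X(a)-a'Va/2$ is harmonic and nonconstant.

Suppose the rows are unrestricted. Then each row is a critical point of $Z$. The critical set has codimension at least two. Otherwise $Z$ would be constant, with zero gradient, on a piece of analytic hypersurface, and uniqueness for the Cauchy problem would make $Z$ constant.

There are $n-1$ parameters in $\ell$. Together with any $k$ independent rows, they determine $V$. Each remaining row then loses two dimensions. The critical data therefore have codimension at least

$$2(p-k)-(n-1)\ge4N-n+1>n.$$

Suppose instead that the rows have unit length. Then $\nabla Z(a_l)$ is a multiple of $a_l$, and $V$ is determined by $\ell$, by $k$ independent rows, and by their $k$ multipliers. Spherical harmonics of different degrees are independent, so $Z$ is nonconstant on the sphere. Each remaining row loses at least one dimension, and the codimension is at least

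$$p-2k-(n-1)\ge4N-n+1>n.$$

This proves the claim.

Finally, for each value of the angles, the constraint equations define a space of quartic forms of codimension $\nu$. The orthogonal projection onto this space depends analytically on the angles. Project the quartic of a test point and evaluate $P$. This gives an analytic function of the angles that is not identically zero. Hence the angles for which $P$ vanishes on the whole space form a set of dimension less than $|S|$.

For fixed angles, apply the claim to a basis for the span of the functionals in the constraints and in $P$. For the exceptional angles, the solutions in $\mathcal D$ have codimension at least $\nu$. For all other angles they have codimension at least $\nu+1$. Adding the dimensions of the two sets of angles proves the lemma. □

### 8.3. Obtaining a Loading Matrix from a Quartic Form

We show that every quartic form $h$ on $\mathbb R^4$ produces the same PW steps as some orthomax problem. The argument is a familiar one from the theory of spherical designs (Seymour & Zaslavsky, 1984).

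For a matrix $A$ with unit rows, let $\Gamma(A)$ consist of the traceless part of $A'A$ and the class of $\sum_l(a_l't)^4$ modulo quartics divisible by $t't$. Take the four coordinate vectors and the eight vectors $(1,\pm1,\pm1,\pm1)/2$. For these twelve rows, $A'A=3I$ and $\sum_l(a_l't)^4=\frac32(t't)^2$. Thus $\Gamma=0$ on any union of rotated copies of them.

A nonzero linear functional of $\Gamma$ has the form $\sum_lZ(a_l)$, where $Z$ is a nonzero sum of harmonics of degrees two and four. If this functional annihilates the derivative of $\Gamma$, add a rotated copy containing a point where the spherical gradient of $Z$ is nonzero. The rank of the derivative increases. After finitely many additions the derivative is onto, and the image of $\Gamma$ contains a neighborhood of zero.

There is consequently an $A$ with unit rows such that $A'A$ is a multiple of $I$ and $\sum_l(a_l't)^4\equiv\varepsilon h$ modulo $t't$, for some $\varepsilon>0$. For every $\gamma$, its orthomax form produces the same steps as $h$. Replacing $A$ by $AT_0$ moves any starting value $T_0$ to $I$.
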